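# A linear program of polynomial size for the multiarmed bandit problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the achievable region of the discounted multiarmed bandit problem is the projection of a polyhedron of polynomial size, which can be written down in polynomial time. The arms are arbitrary finite Markov chains. The formulation is exact, and it serves all reward functions at once. The classical exact formulations are exponential in the number of arms or in the number of states. We also show that the result fails when new arms can arrive: an index policy is then still optimal, but every exact formulation may need exponentially many inequalities.

keywords: bandit problems; Gittins index; achievable region; extended formulations

ams classification: 90C40; 90C05; 90B36; 90C57

## 1 Introduction

A player faces $N\ge2$ arms, which are independent Markov chains on a set $E$ of $n$ states, with transition matrix $\mathcal P$ and initial states $i_1,\dots,i_N$. Arms with different dynamics are included by giving them disjoint sets of states. In each period the player activates one arm. That arm makes a transition, and the others stay where they are. For a discount factor $0<\alpha<1$ and a policy $\pi$, possibly randomized and history dependent, let

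$$x_i^\pi=\mathbb E_\pi\sum_{t=0}^\infty\alpha^t\,1\{\text{the arm activated in period }t\text{ is in state }i\}.$$

The set $\mathcal X$ of all vectors $x^\pi$ is the *achievable region*. If an activation in state $i$ pays $R(i)$, the bandit problem is to maximize $\sum_iR(i)x_i$ over $\mathcal X$.

Gittins' theorem [11] gives an optimal policy without reference to the joint state space. No comparable reduction has been available for the linear program. Frostig and Weiss [10, Section 5.1.4] compare the two known exact formulations. The dynamic programming formulation has a constraint for every joint state of the arms. The conservation law formulation of Bertsimas and Niño-Mora [3] has a constraint for every subset of $E$.

Is exponential size unavoidable? A fast optimization algorithm does not settle this question, as the matching polytope shows [13]. We prove that polynomial size is enough.

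**Theorem 1.1** *Let $p$ be the smallest positive entry of $\mathcal P$. There is a system of linear equations in nonnegative variables $(x,y)$ whose projection on $x$ is exactly $\mathcal X$, and whose numbers of variables and equations are bounded by a fixed polynomial in $n$, $N$ and $\log(1/(\alpha p))$. For rational data the system can be constructed in time polynomial in $N$ and the binary length of the data.*

Thus the bandit problem, with any rewards and any linear side constraints, is one explicit linear program of polynomial size. By duality, an upper bound on the optimal value can also be imposed by polynomially many linear constraints when the rewards are themselves decision variables.

The index theorem extends to arm acquiring bandits [18], and so does the description of the achievable region by conservation laws [3]. Theorem 1.1 does not.

**Theorem 1.2** *Fix a rational $\alpha\in(0,1)$. For every $n$ there is an arm acquiring bandit with $n+1$ states, and probabilities of $O(n)$ binary digits, with the following property. Every polyhedron that projects onto its achievable region needs $\Omega(2^{n/2}n^{-3/2})$ inequalities, even if arbitrary real coefficients are allowed.*

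In Section 2 we define the linear program. We reduce Theorem 1.1 to finding, for each priority policy, a bounded degree certificate that it obeys the conservation laws. In Section 3 we construct the certificate. It is first obtained with a small error, and the error is then paid for out of the slack of the conservation law itself. Section 4 proves Theorem 1.2, and Section 5 is a short discussion. Two algebraic propositions are proved in Appendix A.

**Bibliographic note:** There are two close predecessors. Bertsimas, Paschalidis and Tsitsiklis [5] gave a formulation of size $O(n^2)$ for branching bandits under the *average cost* criterion. Theorem 1.2 shows that their result has no discounted counterpart. Alaei et al. [1] gave a formulation of quadratic size for Border's polytope of auction theory [6]. That polytope has constraints of the same product form as ours, but the type of each agent is drawn once and has no dynamics. Their agent by agent construction suggested the telescoping sum (3.2).

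Linear programs for a single index, with given rewards, are in [7]. A hierarchy of relaxations whose last, exponentially large, level is exact is in [4]. Algorithms for side constraints that repeatedly compute index policies are in [2, 8].

The passage from nonnegative representations of slacks to linear programs is due to Yannakakis [19], and products of valid inequalities are used in this way in [12, 14]. The lower bound adapts a dimension count of Shoup and Smolensky [15]. A related argument by transcendence degree is in [9].

## 2 Preliminary: Conservation laws and certificates

### 2.1 The conservation laws

Put $Q=\alpha\mathcal P$. For a column vector $\phi\in\mathbb R^E$ and a set $I$ of arms, write

$$b_m=\phi_{i_m},\qquad b_I=\prod_{m\in I}b_m,\qquad b=b_1\cdots b_N.$$

A set of arms as a subscript will always denote a product. For a row vector $x$ define the polynomial

$$\sigma_x(\phi)=x(\phi-Q\phi)-b.$$

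For $S\subseteq E$ let $\phi^S_i=\mathbb E_i\,\alpha^{\tau_S}$, where $\tau_S\ge0$ is the first time at which a single arm is in $S$. We use the following known result.

**Theorem 2.1** ([3]; see [10, Theorems 3.2 and 3.4]) *The region $\mathcal X$ consists of all $x\ge0$ with $\sum_ix_i=1/(1-\alpha)$ and $\sigma_x(\phi^S)\ge0$ for every $S\subseteq E$. It is the convex hull of the vectors of the priority policies, one for each ordering of $E$. Ties between arms in the same state may be broken arbitrarily.*

In the notation of [10], $\sigma_x(\phi^S)$ equals $(1-\alpha)\big(\sum_{i\in S}A_i^Sx_i-b(S)\big)$. At $\phi=\phi^S$ the product $b$ is either $0$ or at least $(\alpha p)^{nN}$.

### 2.2 Certificates and the linear program

Let $K$ be a sufficiently large absolute integer constant, and put

$$\eta=\frac1{Kn^2N^6},\qquad\epsilon=\eta^6,\qquad\rho=1+\epsilon.$$

The constants implied by $O(\cdot)$ in Section 3 and Appendix A are absolute and do not depend on $K$.

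Let $\underline b$ be the largest integer power of $\rho$ not exceeding $(\alpha p)^{nN}$, and let $\underline\phi$ be the largest not exceeding $\epsilon\underline b$. The *grid* consists of $0$ and the powers of $\rho$ in $[\underline\phi,1]$. A *cell* is a closed interval between consecutive grid points.

The *basic monomials* are the coordinates $\phi_i$ and the products $b_I$ for nonempty sets $I=\{l,\dots,N\}\setminus\{k\}$, where $1\le l\le N$ and $0\le k\le N$. A *labeling* $\kappa$ assigns a cell to each basic monomial. For the products $b_I$ only cells inside $[\underline b,1]$ are allowed. Each $i$ and each $I$ has its own label, even when two monomials coincide.

We work with real functions of $(\phi,\kappa)$, where $\phi\in\mathbb R^E$ and $\kappa$ vary *independently*. The *atoms* are the functions

$$1,\qquad\phi_i-(Q\phi)_i,\qquad1\{\kappa(\mu)=[s,s']\}\,(\mu-s),\qquad1\{\kappa(\mu)=[s,s']\}\,(s'-\mu),$$

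where $\mu$ is a basic monomial and $[s,s']$ is a cell allowed for it. Let $\mathcal K_d$ be the cone of nonnegative combinations of products of $d$ atoms. Most of the paper is devoted to the following statement.

**Theorem 2.2** *There is an absolute constant $d$ such that $\sigma_x\in\mathcal K_d$ whenever $x$ is the vector of a priority policy.*

**Proof of Theorem 1.1.** Introduce a variable $y_\omega$ for each product $\omega$ of $d$ atoms, and consider the system

$$x\ge0,\qquad y\ge0,\qquad\sum_ix_i=\frac1{1-\alpha},\qquad\sigma_x=\sum_\omega y_\omega\,\omega.\tag{2.1}$$

The last equation is an identity in $(\phi,\kappa)$, and it is linear in $(x,y)$. The projection of (2.1) is convex, so it contains $\mathcal X$ by Theorems 2.1 and 2.2.

Conversely, let $(x,y)$ satisfy (2.1), and take $\phi=\phi^S$. Then $\phi\ge Q\phi$. If $b=0$, then $\sigma_x(\phi)\ge0$ because $x\ge0$. Otherwise every $b_I$ lies in $[\underline b,1]$, and we label each basic monomial by a cell containing its value. All atoms are then nonnegative, so again $\sigma_x(\phi)\ge0$. Hence $x\in\mathcal X$.

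The number of cells, and therefore the number of products $\omega$, is polynomial in $n$, $N$ and $\log(1/(\alpha p))$. To write the identity as a list of equations, choose a reference cell for each basic monomial, and replace its indicator by one minus the sum of the other indicators. Consider the functions of the form

$$(\text{a monomial in }\phi)\times(\text{a product of non-reference indicators of distinct labels}).$$

They are linearly independent, and each $\omega$ expands into polynomially many of them. Equating coefficients gives the required equations. For rational data the grid points have polynomial binary length, so the expansion takes polynomial time. ■

We write $f\succeq f'$ if $f-f'\in\mathcal K_d$ with $d$ bounded by an absolute constant. A family $f(t)$ is called *increasing* if $f(t')\succeq f(t)$ for $t'\ge t$. We use three rules.

1. Relations may be added and chained any number of times without increasing $d$. If $f\succeq0$ and $f'\succeq0$, then $ff'\succeq0$, and the degrees add.

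2. Let $u$ be a real function that is affine on each cell allowed for $\mu$. By $u(\mu)$ we mean the result of applying to $\mu$ the affine piece of $u$ *selected by the label* $\kappa(\mu)$. This defines expressions such as $\max(\mu,\gamma)$ and $(\gamma-\mu)_+$. If $u\ge u'$ on the allowed cells, then $u(\mu)\succeq u'(\mu)$, because an affine function that is nonnegative on $[s,s']$ is a nonnegative combination of $\mu-s$ and $s'-\mu$. In particular $0\preceq\mu\preceq1$.

3. We may argue by cases on a bounded number of labels. A relation within a case means that relation multiplied by the indicator of the case. These indicators are $\succeq0$ and sum to one. In the case $\kappa(\mu)=[s,s']$ we have $s\preceq\mu\preceq s'$. For example, if $\gamma$ is a grid point, $f\succeq\mu$ and $f\succeq\gamma$, then $f\succeq\max(\mu,\gamma)$. The same applies to minima.

Below, products of relations and case distinctions are nested only to bounded depth. Every argument whose length grows with $n$ or $N$ is a sum of relations. This keeps $d$ bounded.

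### 2.3 The path of a priority policy

Fix a priority order, and let $S_j$ consist of the $n-j$ states of lowest priority. The policy can be carried out in $M=nN$ *steps*: for $j=1,\dots,n$, and within that for $m=1,\dots,N$, play arm $m$ until it is in $S_j$.

Let $z_m(t)$ be the row vector whose $i$th entry is $\mathbb E[\alpha^\tau;\text{ arm }m\text{ is in state }i]$ after $t$ steps, where $\tau$ counts the activations of arm $m$ alone, and $\alpha^\infty=0$. Step $(j,m)$ multiplies $z_m$ by the discounted hitting matrix $P_j$ of $S_j$. Let $G_j\ge0$ be the matrix of expected discounted visits before $S_j$ is hit. Then

$$P_j^2=P_j,\qquad G_j(\phi-Q\phi)=\phi-P_j\phi.$$

Extend $z_m(t)$ to real $t\in[0,M]$ by linear interpolation. From now on "time" refers to this parameter. If $t<t'$ lie in one step of arm $m$, then

$$z_m(t')=z_m(t)P,\qquad P\phi\preceq\phi\quad\text{coordinatewise},\tag{2.2}$$

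where the substochastic matrix $P$ is a convex combination of $P_j$ and the identity. Define

$$\beta_m=z_m\mathbf 1,\qquad a_m=b_m-z_m\phi,\qquad\psi_m=z_m(\mathbf 1-\phi)=\beta_m-b_m+a_m.$$

The number $\beta_m(t)$ decreases continuously from $1$ to $0$. The family $a_m(t)$ is increasing, from $0$ to $b_m$. Also $0\preceq\psi_m\preceq\beta_m$.

The number of activations of an arm in a given step is determined by the path of that arm. By independence, if step $(j,m)$ starts at time $t$, it contributes $\prod_{l\ne m}\beta_l(t)\,z_m(t)G_j$ to the vector $x$ of the policy. Therefore

$$\sigma_x+b=\sum_m\int_0^M\prod_{l\ne m}\beta_l\;da_m.\tag{2.3}$$

Only one arm moves in a step, so this integral and all later ones are finite sums.

Now single out an arm $k$, let $I$ be the set of the other arms, and put

$$F(t)=\sum_{m\in I}\int_0^t\beta_{I\setminus m}\,da_m,\qquad U=F+\beta_I-b_I,\qquad\Psi=\sum_{m\in I}\beta_{I\setminus m}\psi_m.$$

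One can read $U(t)$ as the slack in the conservation law of the arms in $I$, for a player who retires at time $t$ with terminal reward $1$.

**Proposition 2.3** *(a) $F$ and $U-\Psi$ are increasing, $U\succeq\beta_I-b_I$, and $0\preceq\Psi\preceq N\beta_I$.*

*(b) We have*

$$\sigma_x=\int_0^MU\,da_k+\int_0^M\psi_k\,dF.\tag{2.4}$$

**Proof.** Within a step of arm $m\in I$ we have $\Delta\psi_m=\Delta\beta_m+\Delta a_m$. Hence

$$\Delta(U-\Psi)=|\Delta\beta_m|\sum_{l\in I\setminus m}\beta_{I\setminus\{l,m\}}\psi_l\succeq0.$$

The rest of (a) is immediate.

For (b), write (2.3) as $\sigma_x+b=\int\beta_I\,da_k+\int\beta_k\,dF$. Substitute $\beta_I=U+(b_I-F)$ and $\beta_k=\psi_k+(b_k-a_k)$. The terms in parentheses contribute the total decrease of $(b_I-F)(b_k-a_k)$, which is $b$. ■

For two arms, $U$ is the function $\psi$ of the other arm, and (2.4) is already a certificate. For many arms the work lies in controlling $U$.

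### 2.4 Truncating a single arm

The next proposition adds an increasing correction to $z_m\phi=b_m-a_m$. The corrected quantity never falls appreciably below the final value of $\beta_m$.

**Proposition 2.4** *Suppose that $\beta_m(T)\ge\underline b/2$. There are a grid point $\gamma_m$ with $(1-3n\epsilon)\beta_m(T)\le\gamma_m\le\beta_m(T)$, and an increasing family $f_m(t)$, $0\le t\le T$, such that*

$$f_m(0)=(\gamma_m-b_m)_+,\qquad f_m(T)=\psi_m(T),\qquad\gamma_m\preceq b_m-a_m(t)+f_m(t)\preceq\beta_m(t).$$

*Here and below $b_m$ carries the label of $\phi_{i_m}$.*

**Proof.** Arm $m$ has $q\le n$ full or partial steps before $T$. Let $z^0,\dots,z^q$ be its successive vectors, with $z^l=z^{l-1}P^{(l)}$ as in (2.2). Put $\gamma^q=\mathbf 1$. Working backwards, obtain $\gamma^{l-1}$ by rounding each coordinate of $P^{(l)}\gamma^l$ down to the grid. Then

$$z^l\gamma^l/\rho-\underline\phi\le z^{l-1}\gamma^{l-1}\le z^l\gamma^l.$$

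Since $z^q\gamma^q=\beta_m(T)$ and $\underline\phi\le2\epsilon\beta_m(T)$, the grid point $\gamma_m=z^0\gamma^0$ satisfies the stated bounds.

Define $f^l=z^l(\gamma^l-\phi)_+$. Each coordinate of $P^{(l)}(\gamma^l-\phi)_+$ is $\succeq0$, and

$$P^{(l)}(\gamma^l-\phi)_+\succeq P^{(l)}\gamma^l-P^{(l)}\phi\succeq\gamma^{l-1}-\phi.$$

By Rule 3, $P^{(l)}(\gamma^l-\phi)_+\succeq(\gamma^{l-1}-\phi)_+$, and so $f^l\succeq f^{l-1}$. Moreover

$$\gamma_m\le z^l\gamma^l\preceq z^l\max(\phi,\gamma^l)=z^l\phi+f^l\preceq z^l\mathbf 1.$$

The values $f^0$ and $f^q$ are as stated. Interpolate linearly during the steps of arm $m$, and keep $f_m$ constant during the other steps. This preserves all the relations. ■

## 3 The proof

We first state two algebraic facts that replace products over all the arms by expressions of bounded degree (Section 3.1). We use them to bound $U$ up to a small error (Section 3.2). We then choose the arm $k$ so that (2.4) absorbs the error (Section 3.3).

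### 3.1 Substitutes for long products

In Sections 3.1 and 3.2 the arms of $I$ are renumbered $1,\dots,L$ in increasing order, with $L=N-1$. Let $(nN\epsilon)^{1/3}\le\theta\le\eta$. Choose powers $g$ and $\lambda$ of $\rho$ with

$$1+2\theta\le g\le1+3\theta,\qquad1-2\theta^3\le\lambda\le1-\theta^3,$$

and write $[v]=\min(\max(v,1),g)$. Given positive grid points $\gamma_1,\dots,\gamma_L$, put

$$r_m=b_m/\gamma_m,\qquad H_m=r_{m+1}\cdots r_L,\qquad H_L=1.$$

Each $r_m$, and each $H_m$ with $m<L$, is a basic monomial divided by a power of $\rho$. It inherits the label of that monomial, with the cell rescaled. Define

$$w_m=[H_m],\qquad e_m=w_m[r_m]-w_{m-1},\qquad\Theta=\sum_m(1-r_m)_+.$$

**Proposition 3.1** *In any case in which the cell of $H_0$ lies in $[\lambda,g]$, we have $0\preceq e_m\preceq4\Theta$ for every $m$, and*

$$H_0\preceq w_0+\sum_m\big(e_m+r_m-[r_m]\big)+(1-\lambda)\Theta.\tag{3.1}$$

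Next take variables $B_m,C_m$, and put $Y_m=B_m-C_m$ and $I_l=\{1,\dots,l-1\}$. Define

$$\Lambda_l=B_{I_l}-\sum_{m<l}B_{I_l\setminus m}Y_m+g^N\sum_{j<m<l}Y_jY_m,\qquad\Phi=w_0+\sum_{l=1}^L(w_lC_l-w_{l-1})\Lambda_l.\tag{3.2}$$

If $\Lambda_l$ were $C_{I_l}$, the sum would telescope to $\Phi=C_I$. With the definition (3.2), $\Phi$ has degree at most four in $(C,w)$.

**Proposition 3.2** *The polynomial $\Phi$ is jointly affine in each pair $(B_m,C_m)$, and equals $B_I$ when $C=B$. If the $B_m$ are numbers in $[1,g]$ and $1\preceq C_m\preceq B_m$, then*

$$\Lambda_l\succeq1-O(N^3\theta^3),\qquad0\preceq\frac{\partial\Lambda_l}{\partial B_m}\preceq O(N^2\theta^2),\qquad1-O(N^3\theta^3)\preceq\frac{\partial\Phi}{\partial C_m}\preceq B_{I\setminus m}.$$

Both propositions are proved in Appendix A.

### 3.2 The retirement inequality

**Proposition 3.3** *There is an absolute constant $c$ with the following property. Let $(nN\epsilon)^{1/3}\le\theta\le\eta$ and $T\in[0,M]$. In any case in which the cell of $b_I$ lies in $[(1-\theta^3)\beta_I(T),(1+\theta)\beta_I(T)]$,*

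$$U(T)\succeq(1-cN^4\theta^3)\,\Psi(T).$$

**Proof.** *Step 1: Normalization.* The hypothesis gives $\beta_m(T)\ge\beta_I(T)\ge\underline b/2$ for $m\in I$. Take $\gamma_m$ and $f_m$ from Proposition 2.4, and use the notation of Section 3.1. Since $nN\epsilon\le\theta^3$,

$$\gamma_I\le\beta_I(T)\le(1+O(\theta^3))\gamma_I.\tag{3.3}$$

Hence the cell of $H_0=b_I/\gamma_I$ lies in $[\lambda,g]$, and Proposition 3.1 applies.

*Step 2: Confining each arm to $[1,g]$.* Let $t_m\le T$ be the first time at which $\beta_m\le g\gamma_m$. Put $B_m(t)=\min(\beta_m(t)/\gamma_m,g)$. For $t<t_m$ let $A_m(t)=D_m(t)=0$, and for $t\ge t_m$ let

$$A_m(t)=a_m(t)/\gamma_m-(r_m-g)_+,\qquad D_m(t)=f_m(t)/\gamma_m-(1-r_m)_+.$$

Both families vanish at $0$ and are increasing. For $D_m$ this follows from Proposition 2.4. For $A_m$ there are two possibilities. If $t_m=0$, then $g\gamma_m\ge1$, so $(r_m-g)_+=0$. If $t_m>0$, then $\beta_m(t_m)=g\gamma_m$. According to the label of $r_m$, the value $A_m(t_m)$ is then $a_m(t_m)/\gamma_m$ or $\psi_m(t_m)/\gamma_m$, and both are $\succeq0$.

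Put $C_m=[r_m]-A_m+D_m$. Before $t_m$ we have $C_m=[r_m]$ and $B_m=g$. From $t_m$ on we have $C_m=(b_m-a_m+f_m)/\gamma_m$, because

$$r_m-[r_m]=(r_m-g)_+-(1-r_m)_+.\tag{3.4}$$

By Proposition 2.4,

$$1\preceq C_m\preceq B_m\le g,\qquad C_m(0)=[r_m],\qquad C_m(T)=B_m(T)=\beta_m(T)/\gamma_m.$$

Define

$$W=\sum_m\psi_m(T)/\gamma_m=\Theta+\sum_mD_m(T).$$

Partition $[0,T]$ at the integers and at all the $t_m$. If $t_m>0$, the interval ending at $t_m$ lies in a step of arm $m$. So across each interval the quantities $A_m,B_m,C_m,D_m$ change for at most one $m$, and we use that $m$ in sums over intervals. We have

$$F(T)/\gamma_I\succeq\sum_m(r_m-g)_++\sum_{\text{intervals}}B_{I\setminus m}\,\Delta A_m.\tag{3.5}$$

Indeed, the weight of $da_m/\gamma_m$ on the left is $\prod_{l\in I\setminus m}\beta_l(t)/\gamma_l$. It is always at least $B_{I\setminus m}(t)$, and for $t\le t_m$ it is at least $B_{I\setminus m}(t_m)\ge1$.

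*Step 3: The increments of $\Phi$.* Substitute $B_m(t)$ and $C_m(t)$ in (3.2). By Proposition 3.1,

$$w_lC_l-w_{l-1}=e_l+w_l(D_l-A_l)\preceq4\Theta+gD_l(T)\preceq4W.$$

Proposition 3.2 therefore gives $\partial\Phi/\partial B_m\preceq O(N^3\theta^2)W$. Since $\Phi$ is affine in $(B_m,C_m)$, across an interval of arm $m$ we have

$$\begin{aligned}\Delta\Phi&=\frac{\partial\Phi}{\partial C_m}(\Delta D_m-\Delta A_m)-\frac{\partial\Phi}{\partial B_m}|\Delta B_m|\\&\succeq(1-O(N^3\theta^3))\Delta D_m-B_{I\setminus m}\Delta A_m-O(N^3\theta^2)|\Delta B_m|\,W.\end{aligned}\tag{3.6}$$

The sum of all the $|\Delta B_m|$ is at most $3N\theta$. At the two ends,

$$\Phi(T)=\beta_I(T)/\gamma_I,\qquad\Phi(0)=w_0+\sum_le_l\Lambda_l(0)\succeq w_0+\sum_le_l-O(N^4\theta^3)W.$$

*Step 4: Summation.* Sum (3.6) over the intervals and add (3.5). Then use (3.4) and (3.1):

$$\begin{aligned}\frac{F(T)+\beta_I(T)}{\gamma_I}&\succeq w_0+\sum_me_m+\sum_m(r_m-g)_+-\Theta+(1-O(N^4\theta^3))W\\&\succeq H_0+(1-O(N^4\theta^3))W.\end{aligned}$$

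Thus $U(T)\succeq(1-O(N^4\theta^3))\gamma_IW$. By (3.3), $\Psi(T)\preceq(1+O(\theta^3))\gamma_IW$, and the result follows. ■

**Corollary 3.4** *Put $\delta_0=cnN^6\epsilon$. If the cell of $b_I$ is $[v/\rho,v]$, then $U(t)\succeq-\delta_0v$ for all $t$.*

**Proof.** Choose $T$ with $\beta_I(T)=v$. For $t\le T$ we have $U(t)\succeq v-b_I\succeq0$. For $t\ge T$, Proposition 2.3(a) and Proposition 3.3 with $\theta^3=nN\epsilon$ give

$$U(t)\succeq U(T)-\Psi(T)\succeq-cN^4\theta^3\cdot Nv=-\delta_0v.\qquad■$$

### 3.3 Absorbing the error

**Proof of Theorem 2.2.** Put $\zeta=\eta/(8M)$ and $\delta=cN^4\eta^3$. Then $\delta/\zeta^2=64c/K$. For large $K$ we have

$$\delta\le\zeta^2/12,\qquad\delta_0\le\zeta\eta^3/2\le\zeta^2/2,\qquad\epsilon\le\eta^3/2.$$

Fix the cell $[s,\rho s]$ of $b$. The product $\Pi(t)=\beta_1(t)\cdots\beta_N(t)$ decreases continuously from $1$ to $0$. While it goes from $s$ to $se^{-\eta/2}$, its logarithm drops by $4M\zeta$. So the logarithm drops by at least $4\zeta$ within a single step.

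Let $k$ be the arm of that step, and let $I$ be the set of the other arms. The step contains times $T_0<T_1<T_2$ with

$$\Pi(T_0)\le s,\qquad\Pi(T_2)\ge se^{-\eta/2},\qquad\beta_k(T_1)=e^{-3\zeta}\beta_k(T_0),\qquad\beta_k(T_2)=e^{-4\zeta}\beta_k(T_0).$$

On $[T_0,T_2]$ the quantities $\beta_I,U,\Psi$ are constant. Denote their values by $\beta_I^*,U^*,\Psi^*$.

Fix also the cells $[u',u]$ of $b_k$ and $[v/\rho,v]$ of $b_I$. Since $b=b_kb_I$, we have $s\preceq b\preceq uv$ and $u'v/\rho\preceq b\preceq\rho s$. If $uv<s$ or $u'v/\rho>\rho s$, then a negative constant is $\succeq0$ in this case. Then (2.3) gives $\sigma_x\succeq-b\succeq-1\succeq0$, and we are done. Otherwise $u\ge s\ge\underline b$, so $u'=u/\rho$ and

$$s\le uv\le\rho^3s.$$

We bound (2.4) in three cases. Throughout, $0\preceq a_k\preceq u$, and every piece of $\int\psi_k\,dF$ is $\succeq0$.

*Case 1: $\beta_k(T_0)\ge e^\zeta u$.* For $t\le T_0$ we have $\psi_k(t)\succeq\beta_k(t)-b_k\succeq\zeta u$. Also $\beta_I^*\le s/(e^\zeta u)\le e^{-\zeta}v$. By Corollary 3.4,

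$$F(T_0)=U^*+b_I-\beta_I^*\succeq(1/\rho-e^{-\zeta}-\delta_0)v\ge\zeta v/2.$$

Hence the second integral in (2.4) is $\succeq\zeta^2uv/2$. The first is $\succeq-\delta_0uv$, so $\sigma_x\succeq0$.

In the remaining cases $\beta_k(T_1)\le e^{-2\zeta}u$, and therefore

$$a_k(T_1)\succeq b_k-\beta_k(T_1)\succeq\zeta u.\tag{3.7}$$

*Case 2: $\beta_k(T_0)<e^\zeta u$ and $\beta_I^*\ge(1+\eta^3/2)v$.* For $t\le T_1$ we have $U(t)\succeq\beta_I^*-b_I\succeq\eta^3v/2$. By (3.7) and Corollary 3.4,

$$\sigma_x\succeq(\zeta\eta^3/2-\delta_0)uv\ge0.$$

*Case 3: $\beta_k(T_0)<e^\zeta u$ and $\beta_I^*<(1+\eta^3/2)v$.* Here the slack can vanish, so an additive error is not affordable. From $\beta_I^*\beta_k(T_2)\ge\rho^{-3}e^{-\eta/2}uv$ and the upper bounds on the two factors, we obtain

$$\beta_I^*\ge v/(1+\eta),\qquad\beta_k(T_2)\ge u/2.\tag{3.8}$$

Let $t\le T_2$. If $\beta_I(t)\ge v$, then $U(t)\succeq0$ directly. If $\beta_I(t)<(1+\eta^3/2)v$, then by (3.8) Proposition 3.3 applies at time $t$ with $\theta=\eta$. So $U(t)\succeq0$ for all $t\le T_2$, and $U^*\succeq(1-\delta)\Psi^*$. In particular every piece of

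$$\Sigma=\int_0^{T_2}U\,da_k+\int_0^{T_2}\psi_k\,dF$$

is $\succeq0$. For $t\ge T_2$, Proposition 2.3(a) gives $U(t)\succeq U^*-\Psi^*\succeq-2\delta U^*$. Consequently

$$\sigma_x\succeq\Sigma-2\delta uU^*.\tag{3.9}$$

It remains to bound $uU^*$ by a multiple of $\Sigma$.

Follow the product of $\psi_k/\beta_k=1-z_k\phi/\beta_k$ and $U$ on $[0,T_1]$. In a step of arm $k$, $U$ is constant and $\Delta(\psi_k/\beta_k)\preceq\Delta a_k/\beta_k(T_1)$. In any other step, $\psi_k/\beta_k$ is constant and $\Delta U\preceq\Delta F$. So the increment of the product over $[t,T_1]$ is $\preceq\Sigma/\beta_k(T_1)$. Since $\psi_k/\beta_k\preceq1$ and $\beta_k(T_1)\le u$, we get

$$\psi_k(T_1)U^*\preceq uU(t)+\Sigma,\qquad0\le t\le T_1.$$

Integrate this against $da_k(t)$ over $[0,T_1]$. The result is $a_k(T_1)\psi_k(T_1)U^*\preceq2u\Sigma$. By (3.7),

$$\psi_k(T_1)U^*\preceq2\Sigma/\zeta.$$

Finally, by (3.8),

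$$\tfrac12\zeta u\le\beta_k(T_1)-\beta_k(T_2)=a_k(T_2)-a_k(T_1)+\psi_k(T_1)-\psi_k(T_2).$$

Multiplying by $U^*$ gives $\frac12\zeta uU^*\preceq\Sigma+2\Sigma/\zeta\preceq3\Sigma/\zeta$. Substituting in (3.9),

$$\sigma_x\succeq(1-12\delta/\zeta^2)\Sigma\succeq0.$$

Summing over the labels of $b$, $b_k$ and $b_I$ proves Theorem 2.2, and with it Theorem 1.1. ■

## 4 Arm acquiring bandits

Take the states $0,1,\dots,n$. An activated arm always moves to state $0$. Initially there is one arm, in state $0$. After each activation at most one batch of arms arrives, independently of the past. With probability $2^{j-1}/D$, where $D=2^{n+1}$ and $1\le j\le n$, the batch consists of two arms in state $j$. This is a stable single server queue with $n$ classes of unit jobs, in which state $0$ represents idling.

Each integer $1\le t<2^n$ corresponds to a unique set $S\subseteq\{1,\dots,n\}$ whose total arrival probability is $\lambda=t/D$. Let $v_t$ be the minimum of $\sum_{j\notin S}x_j$ over the achievable region.

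**Proposition 4.1** *There are $h=\Omega(2^n/n^2)$ of the numbers $v_t$ whose $2^h$ subset products are linearly independent over $\mathbb Q$.*

**Proof.** Giving priority to $S$ maximizes, on every sample path, the number of activations in $S$ up to each period. So this policy attains $v_t$.

While it is positive, the number of arms in $S$ moves up by one with probability $\lambda$, and down by one otherwise. The expected discount $\varphi$ over a net decrease by one therefore satisfies

$$\varphi=\alpha(1-\lambda+\lambda\varphi^2).$$

The right side is also the expected discount between successive activations outside $S$. Hence $v_t=1/(1-\varphi)$.

Write $\alpha=a/a'$ with positive integers $a,a'$, and put $\Delta=a'^2-a^2$. The discriminant of the quadratic equation shows that

$$\mathbb Q(v_t)=\mathbb Q\big(\sqrt{q(t)}\big),\qquad q(t)=\Delta D^2+a^2(D-2t)^2.$$

By the prime number theorem for arithmetic progressions, there are $\Omega(2^n/n)$ primes $\ell<2^{n-1}$ with $\ell\equiv1\pmod{8a\Delta}$. For each of them, $-\Delta$ is a nonzero square modulo $\ell$ by quadratic reciprocity. So $q$ has a simple root $t_0\in\{1,\dots,\ell\}$ modulo $\ell$. Then $\ell$ divides one of $q(t_0)$ and $q(t_0+\ell)$ exactly once.

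Choose a maximal family $q(t_1),\dots,q(t_h)$ that is multiplicatively independent modulo rational squares. Each of these primes divides some member of the family, and each member has $O(n)$ prime factors. Hence $h=\Omega(2^n/n^2)$.

Square roots of $h$ numbers that are independent modulo squares generate a field of degree $2^h$. The subset products of the quadratic irrationals $v_{t_1},\dots,v_{t_h}$ span this field, so they are linearly independent. ■

**Proof of Theorem 1.2.** Consider a formulation with $s$ inequalities. We may assume that $s\le2^n$. After eliminating the equations, the region is an affine image of a polyhedron $\{y:Ay\le e\}$. The region is bounded, so the affine map is constant along the kernel of $A$. We may therefore assume that $A$ has full column rank, and hence at most $s$ columns. The polyhedron and the map are then described by at most $J=(s+n+1)^2$ real numbers.

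Each minimum $v_t$ is attained at a vertex of the polyhedron. By Cramer's rule, $v_t$ is a ratio of two integer polynomials of degree at most $s+1$ in these real numbers, with nonzero denominator.

Multiply the $2^h$ products of Proposition 4.1 by the product of the $h$ denominators. They remain linearly independent over $\mathbb Q$, and they are now values of integer polynomials of degree at most $h(s+1)$. Counting monomials gives

$$2^h\le(h(s+1)+1)^J.$$

Since $h,s\le2^n$, this yields $J=\Omega(h/n)=\Omega(2^n/n^3)$. Thus $s=\Omega(2^{n/2}n^{-3/2})$. ■

## 5 Discussion

### 5.1 Comments on the proof

The proof draws on several of the classical arguments surveyed in [10]. The steps of Section 2.3 interleave independent single arm paths, as in Weber's proof [16]. The product $\beta_I$ is the expected discount at retirement, as in Whittle's proof [17]. The identity (2.4) pairs work on one arm with work waiting on the others, as an interchange argument does.

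The new ingredients are the truncation of Proposition 2.4 and the absorption of the error in Section 3.3. Because the truncation levels lie on the grid, comparisons with them are exact operations on atoms. The error that remains is cubic in $\eta$, while the slack available to pay for it is quadratic in $\eta$. This is why a grid of polynomial size gives an exact formulation.

### 5.2 Limitations and open questions

The degree of the polynomial in Theorem 1.1 is large, and (2.1) is not a practical substitute for index algorithms. The size bound does not deteriorate as $\alpha\uparrow1$, but it does depend on $\log(1/(\alpha p))$. We do not know whether a bound polynomial in $n$ and $N$ alone is possible. Theorem 1.2 concerns exact formulations, and leaves open how well small linear programs can approximate the region of an arm acquiring bandit.

## References

[1] Alaei, S., Fu, H., Haghpanah, N., Hartline, J. and Malekian, A. (2012). Bayesian optimal auctions via multi- to single-agent reduction. arXiv:1203.5099.

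[2] Aminian, M.R., Manshadi, V. and Niazadeh, R. (2025). Markovian search with ex-ante constraints: theory and applications to socially aware algorithmic hiring. arXiv:2501.13346.

[3] Bertsimas, D. and Niño-Mora, J. (1996). Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Mathematics of Operations Research* **21**, 257–306.

[4] Bertsimas, D. and Niño-Mora, J. (2000). Restless bandits, linear programming relaxations, and a primal-dual index heuristic. *Operations Research* **48**, 80–90.

[5] Bertsimas, D., Paschalidis, I.Ch. and Tsitsiklis, J.N. (1995). Branching bandits and Klimov's problem: achievable region and side constraints. *IEEE Transactions on Automatic Control* **40**, 2063–2075.

[6] Border, K.C. (1991). Implementation of reduced form auctions: a geometric approach. *Econometrica* **59**, 1175–1187.

[7] Chen, Y.R. and Katehakis, M.N. (1986). Linear programming for finite state multi-armed bandit problems. *Mathematics of Operations Research* **11**, 180–183.

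[8] Denardo, E.V., Feinberg, E.A. and Rothblum, U.G. (2013). The multi-armed bandit, with constraints. *Annals of Operations Research* **208**, 37–62.

[9] Fiorini, S., Rothvoss, T. and Tiwary, H.R. (2012). Extended formulations for polygons. *Discrete and Computational Geometry* **48**, 658–668.

[10] Frostig, E. and Weiss, G. (2016). Four proofs of Gittins' multiarmed bandit theorem. *Annals of Operations Research* **241**, 127–165. Numbering follows the manuscript of October 2013.

[11] Gittins, J.C. (1979). Bandit processes and dynamic allocation indices. *J. Royal Statistical Society Series B* **41**, 148–177.

[12] Handelman, D. (1988). Representing polynomials by positive linear functions on compact convex polyhedra. *Pacific J. of Mathematics* **132**, 35–62.

[13] Rothvoss, T. (2017). The matching polytope has exponential extension complexity. *J. of the ACM* **64**, Article 41.

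[14] Sherali, H.D. and Adams, W.P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. on Discrete Mathematics* **3**, 411–430.

[15] Shoup, V. and Smolensky, R. (1997). Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity* **6**, 301–311.

[16] Weber, R.R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability* **2**, 1024–1033.

[17] Whittle, P. (1980). Multi-armed bandits and the Gittins index. *J. Royal Statistical Society Series B* **42**, 143–149.

[18] Whittle, P. (1981). Arm-acquiring bandits. *Annals of Probability* **9**, 284–292.

[19] Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. of Computer and System Sciences* **43**, 441–466.

## A Proofs of the algebraic propositions

**Proof of Proposition 3.1.** For a given $m$ write $H=H_m$, $r=r_m$ and $H'=H_{m-1}=Hr$. We assign the cell $[1,\rho]$ to the constant $H_L=1$.

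*Step 1: $e_m\succeq0$.* If the cell of $H$ or of $r$ lies above $g$, then $[H][r]\succeq g\succeq[H']$. Otherwise $[H]\succeq H$ and $[r]\succeq r$, so $[H][r]\succeq\max(H',1)\succeq[H']$.

*Step 2: $e_m\preceq4\Theta$.* Put $\bar H_m=\min(H_m,g^2)$. The product $\bar H_m\min(r,1)$ is $\preceq H'$ and $\preceq g^2$. Hence

$$\bar H_{m-1}\succeq\bar H_m\min(r,1)\succeq\bar H_m-g^2(1-r)_+.$$

Sum these relations, using $\bar H_L=1$ and $\bar H_0\preceq g$. We obtain $1-g^2\Theta\preceq\bar H_m\preceq g+g^2\Theta$ for all $m$. By cases on the label of $H_m$,

$$(1-H_m)_+\preceq g^2\Theta,\qquad\bar H_m\preceq w_m+g^2\Theta.$$

Also

$$\bar H_{m-1}\succeq\min(H,g)\min(r,g)=\big(w_m-(1-H)_+\big)\big([r]-(1-r)_+\big)\succeq w_m[r]-(g+g^3)\Theta.$$

Thus $e_m\preceq(g+g^2+g^3)\Theta\preceq4\Theta$.

*Step 3: The relation (3.1).* Define a continuous function $h$ on $(0,\infty)$ as follows. On $[\lambda,g]$ let $h(v)=v$. On every interval $[\rho^j,\rho^{j+1}]$ not contained in $[\lambda,g]$, let $h$ have slope $\rho^{-j-1}$. The slopes are nonincreasing, so $h$ is concave. Also $h(v)\le g-1+v/g$ for all $v$. We claim that

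$$h(H')-h(H)\preceq r-1+([H]-1)([r]-1)+(1-\lambda)(1-r)_+.\tag{A.1}$$

Fix the labels of $H$ and $r$, and let $s$ be the slope of $h$ on the cell of $H$. A concave function lies below each of its affine pieces. Rule 2, applied to $H'$, therefore gives $h(H')-h(H)\preceq sH(r-1)$. There are three cases.

- If the cell of $H$ is not contained in $[1,g]$, then $\lambda\preceq sH\preceq1$. Hence $sH(r-1)\preceq r-1+(1-\lambda)(1-r)_+$.
- If it is contained in $[1,g]$ and the cell of $r$ lies below $g$, then $s=1$ and $r\preceq[r]$. Hence $H(r-1)\preceq r-1+(H-1)([r]-1)$.
- If it is contained in $[1,g]$ and the cell of $r$ lies above $g$, use $h(H')-h(H)\preceq g-1+Hr/g-H$. The right side of (A.1) exceeds this by $(r-g)(1-H/g)+(H-1)(g-1)\succeq0$.

This proves (A.1). Sum it over $m$. The left sides add up to $h(H_0)-h(1)=H_0-1$. Since $\sum_me_m=\sum_mw_m([r_m]-1)+1-w_0$, the right sides add up to

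$$w_0-1+\sum_m\big(e_m+r_m-[r_m]\big)+(1-\lambda)\Theta.$$

This is (3.1). ■

**Proof of Proposition 3.2.** The polynomial $\Lambda_l$ involves only arms $m<l$, and each of its terms has at most one factor from each arm. So $\Phi$ is jointly affine in $(B_m,C_m)$. For $m<l$,

$$\frac{\partial\Lambda_l}{\partial B_m}=\sum_{j\in I_l\setminus m}\big(g^N-B_{I_l\setminus\{j,m\}}\big)Y_j.$$

Put $\xi=N\theta$, and note that $\xi\le1/K$. The coefficients in this sum are numbers between $0$ and $O(\xi)$, and $0\preceq Y_j\preceq3\theta$. This gives the bounds on $\partial\Lambda_l/\partial B_m$.

For the other bounds, regard $B$, $C$ and $w_0,\dots,w_{L-1}$ as variables. Expand a polynomial $V$ in the differences $B_m-1$, $C_m-1$, $w_m-1$. Let $\|V\|$ be the sum of the absolute values of its terms when every difference is set to $3\theta$. This norm is submultiplicative. Under our hypotheses each difference lies between $0$ and $3\theta$ in the sense of $\preceq$, and the $B_m$ are numbers. Therefore

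$$-\|V\|\preceq V\preceq\|V\|\qquad\text{if }V\text{ has bounded degree in }(C,w).\tag{A.2}$$

Expanding $C_{I_l}=\prod_{m<l}(B_m-Y_m)$, with $J$ ranging over subsets of $I_l$, we find

$$V_l:=\Lambda_l-C_{I_l}=\sum_{|J|=2}(g^N-B_{I_l\setminus J})Y_J-\sum_{|J|\ge3}(-1)^{|J|}B_{I_l\setminus J}Y_J.$$

Here $\|Y_m\|\le6\theta$, $\|B_{I_l\setminus J}\|=O(1)$ and $\|g^N-B_{I_l\setminus J}\|=O(\xi)$. Writing $\partial_m=\partial/\partial C_m$, we get

$$\|V_l\|=O(\xi^3),\qquad\|\partial_mV_l\|=O(\xi^2),\qquad\|\partial_j\partial_mV_l\|=O(\xi).$$

By telescoping, and since $w_L=1$,

$$\Phi=C_I+\sum_l(w_lC_l-w_{l-1})V_l,\qquad\|w_lC_l-w_{l-1}\|=O(\theta).\tag{A.3}$$

It follows that $\|\partial_m\Phi-C_{I\setminus m}\|=O(\xi^3)$, and that $\|\partial_j\partial_m\Phi-1\|=O(\xi)$ for $j\ne m$.

A product of distinct variables $C_l$ differs by $O(\xi^3)$ in norm from its Taylor polynomial of degree two at $C=\mathbf 1$. That Taylor polynomial is $\succeq1$. Both $\Lambda_l$ and $\partial_m\Phi$ are thus within $O(\xi^3)$ in norm of a quadratic that is $\succeq1$, and both have degree at most three in $(C,w)$. By (A.2), both are $\succeq1-O(\xi^3)$.

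Finally, all the $V_l$ vanish when at most one $Y_j$ is nonzero. By (A.3), $\Phi=B_I$ when $C=B$, and $\partial_m\Phi=B_{I\setminus m}$ when $C_j=B_j$ for all $j\ne m$. Replace $C_j$ by $B_j$ for one $j\ne m$ at a time. This expresses $B_{I\setminus m}-\partial_m\Phi$ as a sum of terms $Y_j\,\partial_j\partial_m\Phi$, each evaluated at arguments that satisfy the hypotheses. By (A.2), $\partial_j\partial_m\Phi\succeq1-O(\xi)\ge0$ at these arguments. Hence $\partial_m\Phi\preceq B_{I\setminus m}$. ■
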